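\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RC}{\mathbf{RC}}
\newcommand{\GLP}{\mathbf{GLP}}
\newcommand{\Lang}{\mathscr{L}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\D}{\Diamond}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\ExpSpace}{\textnormal{\textsc{ExpSpace}}}

\begin{document}

\title{Admissibility in the Reflection Calculus\\ is \ExpSpace-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Reflection Calculus $\RC$ is the strictly positive fragment of the provability logic $\GLP$. It has one modality for each natural number, and its sequents are decidable in polynomial time. We prove that it is decidable whether an inference rule without parameters is admissible in $\RC$, and that this problem is \ExpSpace-complete. Hardness already holds for single-conclusion rules whose only modality is $\dia0$.

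The complexity comes from modalities that the rule does not mention. There are non-admissible rules in $\dia0$ alone, of size polynomial in $n$, such that every refuting substitution uses a modality of index at least $2^{2^n}$. Conversely, doubly exponential indices always suffice. Our procedure also decides the universal theory of the algebra of worms, whose elementary theory is known to be undecidable.
\end{abstract}

\section{Introduction}

A rule is \emph{admissible} in a logic if every substitution that makes its premises provable also makes its conclusion provable. Such rules can be added to a calculus without changing its theorems, but recognizing them may be much harder than recognizing theorems. For intuitionistic logic and for transitive modal logics such as $\mathbf{S4}$ and $\mathbf{GL}$, admissibility is decidable \cite{Rybakov,Ghilardi} and co\textsc{NExpTime}-complete \cite{Jerabek}. It is undecidable for $\mathbf{K4}$ with the universal modality \cite{WZ} and, by a recent preprint, for $\mathbf K$ \cite{Pawlowski}.

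We study this problem for the \emph{Reflection Calculus} $\RC$ \cite{Bek12,Dashkov}, whose formulas are built from variables and $\top$ by conjunction and diamonds $\dia0,\dia1,\dots$. It is the strictly positive fragment of Japaridze's logic $\GLP$ and is decidable in polynomial time \cite{Dashkov}, yet it supports Beklemishev's ordinal analysis of Peano arithmetic \cite{Bek04,Bek12}. Its structural proof theory is recent. Santiago-Fern\'andez, Fern\'andez-Duque and Joosten \cite{SFJ} present $\RC$ as a tree rewriting system, and name the admissibility of rules among the fundamental properties that remain to be investigated. Cut-free sequent calculi for the unimodal fragment are given in \cite{JPB}.

Our main result (Theorem~\ref{thm:main}) is that admissibility in $\RC$ is decidable and \ExpSpace-complete. As usual, rules have no parameters: every variable may be substituted. The problem is thus at least as hard as for the full logic $\mathbf{GL}$. The main difficulty is visible in the rule
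\[
\frac{p\wedge\dia0p\Rightarrow\dia0\dia0p}{\top\Rightarrow\dia0\top}.
\]
No formula in $\dia0$ alone makes the premise provable when substituted for $p$, so the rule is admissible in the unimodal fragment. However, $p\mapsto\dia1\top$ refutes it. A decision procedure must therefore control modalities that are absent from its input. We show that indices of doubly exponential magnitude are always sufficient and sometimes necessary.

The closest earlier work concerns unification. For the description logic $\mathcal{EL}$, which is the basic strictly positive logic, Baader and Morawska \cite{BM} proved unifiability \textsc{NP}-complete by assembling unifiers from subformulas of the input. Proposition~\ref{prop:real} adapts their idea. Baader, Borgwardt and Morawska \cite{BBM} showed that such local solutions do not suffice once negative constraints are present, and decided two special cases over a fixed signature. For $\GLP$, Beklemishev \cite{Bek24} showed that unification is nullary, and that unifiability and arithmetical admissibility are decidable. These problems allow substitutions that are not strictly positive, which changes the answer: $p\Rightarrow\dia0p$ has a unifier in $\GLP$ but none in $\RC$. Finally, Pakhomov \cite{Pakhomov} proved that the semilattice of worms, that is, of variable-free $\RC$ formulas, has an undecidable elementary theory. Corollary~\ref{cor:universal} shows that its universal theory is decidable, even with the diamonds in the signature. We know of no earlier decision procedure for admissibility in $\RC$.

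Both bounds come from reading the tree of a formula one modality at a time. For the upper bound, we replace a refuting substitution by a graph with one level for each modality. Each level has exponential size and interacts only with its neighbours, so the graph can be guessed level by level. For the lower bound, we read the index of a modality as \emph{time}. If a conjunction proves a diamond $\dia\alpha$ that none of its conjuncts proves, then it proves a related diamond $\dia{\alpha+1}$. Such an obligation behaves like a token that waits or moves in a graph, and one rule can make exponentially many tokens move in step.

The only external results needed for the main theorem are Savitch's theorem and the hardness of corridor tiling. We identify a modality $\dia\alpha$ with its index $\alpha$. Conjunctions are taken over finite sets of formulas, the empty one being $\top$, and we write $\D$ for $\dia0$.

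\section{The Reflection Calculus and its rules}

\subsection{Rules and admissibility}

Formulas are given by $\varphi::=\top\mid p\mid\varphi\wedge\varphi\mid\dia\alpha\varphi$, where $\alpha\in\mathbb N$ and $p$ ranges over a countably infinite set of variables. A \emph{sequent} is an expression $\varphi\Rightarrow\psi$. We write $\varphi\vdash\psi$ if it is provable in $\RC$, and $\varphi\equiv\psi$ if also $\psi\vdash\varphi$. Here $\vdash$ is the least preorder in which $\top$ is greatest, $\wedge$ is a greatest lower bound, each $\dia\alpha$ is monotone, and
\begin{description}[itemsep=0pt]
\item[$(\mathsf4)$] $\dia\alpha\dia\alpha\varphi\vdash\dia\alpha\varphi$;
\item[$(\mathsf m)$] $\dia\alpha\varphi\vdash\dia\beta\varphi$ for $\alpha>\beta$;
\item[$(\mathsf J)$] $\dia\alpha\varphi\wedge\dia\beta\psi\vdash\dia\alpha(\varphi\wedge\dia\beta\psi)$ for $\alpha>\beta$.
\end{description}
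The converse of $(\mathsf J)$ follows from $(\mathsf m)$ and $(\mathsf4)$.

\begin{definition}[Admissibility]
A \emph{rule} $\Gamma/\Delta$ consists of finite sets of sequents, the \emph{premises} $\Gamma$ and the \emph{conclusions} $\Delta$. A substitution \emph{refutes} the rule if it makes every premise provable and no conclusion provable. The rule is \emph{admissible} if no substitution refutes it.
\end{definition}

Ordinary rules have a single conclusion. The \emph{size} of a rule is its length, with modalities written in binary.

\subsection{Heads and children}

Let $\Lang_\alpha$ be the set of formulas all of whose modalities are at least $\alpha$. We obtain $h_\alpha\varphi\in\Lang_\alpha$ from $\varphi$ by replacing each maximal subformula $\dia\beta\psi$ with $\beta<\alpha$ by $\top$. We obtain $\varphi^\circ$ by replacing each variable by $\top$. A formula is \emph{closed} if it has no variables. Clearly $\varphi\vdash h_\alpha\varphi$ and $\varphi\vdash\varphi^\circ$. Both operations preserve $\vdash$, by induction on derivations. The same induction shows that a provable sequent of $\Lang_\alpha$ has a derivation within $\Lang_\alpha$.

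For $\varphi\in\Lang_\alpha$, let $\ch_\alpha\varphi$ be the set of those $\chi$ such that $\dia\alpha\chi$ occurs in $\varphi$ outside the scope of any other $\dia\alpha$. Thus, cutting the tree of $\varphi$ at its topmost $\alpha$-edges leaves the \emph{head} $h_{\alpha+1}\varphi$ and the \emph{children} $\ch_\alpha\varphi$. Induction on $\varphi$, using $(\mathsf J)$ and its converse, gives
\begin{equation}\label{eq:split}
\varphi\equiv h_{\alpha+1}\varphi\wedge\bigwedge_{\chi\in\ch_\alpha\varphi}\dia\alpha\chi .
\end{equation}
Hence, by $(\mathsf J)$ and $(\mathsf m)$,
\begin{equation}\label{eq:glue}
\dia{\alpha+1}h_{\alpha+1}\varphi\wedge\bigwedge_{\chi\in\ch_\alpha\varphi}\dia\alpha\chi\ \vdash\ \dia\alpha\varphi .
\end{equation}

The next two lemmas restate known facts about canonical models and closed formulas (cf.\ \cite{Dashkov,Bek14,Bek18}). We prove them in the form that we need. To argue \emph{by levels} is to fix $N\ge\alpha$ above all modalities of the formulas being decomposed, and to use induction on $N-\alpha$ with a secondary induction on length.

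\begin{lemma}[Decomposition]\label{lem:dec}
Let $\varphi,\psi\in\Lang_\alpha$. Then $\varphi\vdash\dia\alpha\psi$ if and only if one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\chi\vdash\psi$ or $\chi\vdash\dia\alpha\psi$ for some $\chi\in\ch_\alpha\varphi$;
\item $h_{\alpha+1}\varphi\vdash\dia{\alpha+1}h_{\alpha+1}\psi$, and $\varphi\vdash\dia\alpha\chi$ for all $\chi\in\ch_\alpha\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:split} and \eqref{eq:glue}. For necessity, consider Kripke models with transitive relations $R_\alpha\supseteq R_{\alpha+1}\supseteq\cdots$ such that $xR_\beta y$ and $xR_\gamma z$ imply $yR_\gamma z$ whenever $\beta>\gamma$. They validate the provable sequents of $\Lang_\alpha$. Arguing by levels, we build such a model $\Mod_\alpha(\varphi)$ with a root $r$ that has no predecessor, sees every other point by $R_\alpha$, and satisfies exactly the consequences of $\varphi$ in $\Lang_\alpha$.

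If $\varphi$ has no modality, take one irreflexive point satisfying just the variables of $\varphi$. Otherwise take the disjoint union of $\Mod^+:=\Mod_{\alpha+1}(h_{\alpha+1}\varphi)$ and the models $\Mod_\alpha(\chi)$ for $\chi\in\ch_\alpha\varphi$. Let $r$ be the root of $\Mod^+$, and add $R_\alpha$-edges from every point of $\Mod^+$ to every point other than $r$. The frame conditions hold, since all points of $\Mod^+$ have the same $R_\alpha$-successors and no edge enters $r$. Truth in each $\Mod_\alpha(\chi)$ is unchanged, as is the truth of $\Lang_{\alpha+1}$-formulas in $\Mod^+$. So $r$ satisfies $\varphi$, by \eqref{eq:split}.

We claim that if $r$ satisfies $\dia\alpha\psi$ with $\psi\in\Lang_\alpha$, then (i) or (ii) holds, and so $\varphi\vdash\dia\alpha\psi$. We use induction on the length of $\psi$. Let $\psi$ hold at $x\ne r$. If $x$ lies in some $\Mod_\alpha(\chi)$, then (i) holds. If $x$ lies in $\Mod^+$, then $rR_{\alpha+1}x$, which gives the first half of (ii). Moreover $r$ and $x$ have the same $R_\alpha$-successors, so $r$ satisfies $\dia\alpha\chi$ for all $\chi\in\ch_\alpha\psi$, and the inductive hypothesis gives the second half.

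By the claim, \eqref{eq:split} and the property of $\Mod^+$, every $\Lang_\alpha$-formula true at $r$ follows from $\varphi$. This completes the construction, and the claim proves necessity.
\end{proof}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[itemsep=0pt]
\item If $\varphi\vdash\psi$, then every variable of $\psi$ occurs in $\varphi$. If $\varphi\vdash\dia\alpha\psi$, then $\varphi$ contains a modality $\ge\alpha$.
\item If $\mu$ has no modality and $\varphi\wedge\mu\vdash\D\psi$, then $\varphi\vdash\D\psi$.
\item \textup{(Irreflexivity)} If $\varphi\in\Lang_\alpha$, then $\varphi\nvdash\dia\alpha\varphi$.
\item \textup{(Trichotomy)} If $\varphi,\psi\in\Lang_\alpha$ are closed, then $\varphi\vdash\dia\alpha\psi$, $\psi\vdash\dia\alpha\varphi$ or $\varphi\equiv\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. In $\Mod_0(\varphi)$ only variables of $\varphi$ are true anywhere, and $R_\alpha$ is empty unless $\varphi$ contains a modality $\ge\alpha$.

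2. Make the variables of $\mu$ true at the root of $\Mod_0(\varphi)$. The root then satisfies $\D\psi$, while truth at the other points is unchanged.

3. Argue by levels. A counterexample contains a modality, and Lemma~\ref{lem:dec} turns its head or one of its children into a counterexample.

4. Argue by levels. Closed formulas without modalities are equivalent to $\top$. If (i) holds for $(\varphi,\psi)$ or for $(\psi,\varphi)$, we are done. Otherwise the inductive hypothesis gives $\psi\vdash\dia\alpha\chi$ for all $\chi\in\ch_\alpha\varphi$, and symmetrically. Now compare the two heads and apply \eqref{eq:split} or \eqref{eq:glue}.
\end{proof}

\subsection{Flat formulas and single conclusions}

A formula is \emph{flat} if it is equivalent to a conjunction of formulas $\D\chi$.

\begin{lemma}\label{lem:flat}
Consequences of flat formulas are flat, and $\varphi$ is flat if and only if $\D\varphi\vdash\varphi$. If $\bigwedge_i\D\chi_i\vdash\D\psi$, then $\chi_i\vdash\psi$ or $\chi_i\vdash\D\psi$ for some $i$. In particular, if a conjunction of flat formulas proves $\D\psi$, then so does one of them.
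\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\varphi$ is flat if and only if $h_1\varphi\equiv\top$. Together with $(\mathsf4)$ this gives the first sentence. It also excludes case (ii) of Lemma~\ref{lem:dec}, which gives the rest.
\end{proof}

\begin{lemma}\label{lem:single}
From a rule with at least one conclusion we can compute in polynomial time a single-conclusion rule, with no new modality other than $\D$, that is admissible if and only if the given rule is. Every substitution refuting the new rule refutes the given one.
\end{lemma}

\begin{proof}
Let the conclusions be $\varphi_i\Rightarrow\psi_i$. Take fresh variables $z_i$ and put
\[
\chi_i:=\D(z_i\wedge\psi_i),\qquad \xi_i:=\D(z_i\wedge\varphi_i)\wedge\bigwedge_{l\ne i}\chi_l .
\]
Keep the premises and use the conclusion $\bigwedge_i\D\xi_i\Rightarrow\D\bigwedge_l\chi_l$. A substitution that makes some $\varphi_i\Rightarrow\psi_i$ provable makes this sequent provable.

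Conversely, let $\sigma$ refute the given rule. We may assume that the $\sigma z_i$ are distinct variables occurring in no $\sigma\varphi_l$ or $\sigma\psi_l$. Suppose that $\sigma$ makes the new conclusion provable. By Lemma~\ref{lem:flat}, $\sigma\xi_i\vdash\sigma\chi_i$ for some $i$, and then one conjunct of $\sigma\xi_i$ proves $\sigma\chi_i$. It must be the one containing $\sigma z_i$. So $\sigma(z_i\wedge\varphi_i)$ proves $\sigma(z_i\wedge\psi_i)$ or $\sigma\chi_i$. The latter contradicts parts 1 and 2 of Lemma~\ref{lem:basic}. The former yields $\sigma\varphi_i\vdash\sigma\psi_i$ on replacing $\sigma z_i$ by $\top$, again a contradiction.
\end{proof}

\section{Certificates of non-admissibility}

In this section we fix a rule $\Gamma/\Delta$. The letters $e,f,g$ range over the set $S$ of its subformulas.

\subsection{Diagrams}

\begin{definition}[Diagram]
Let $M\in\mathbb N$ be at least every modality in $S$. A \emph{diagram of height $M$} is a finite set of nodes, divided into levels $V_0,\dots,V_{M+1}$, with the following data.
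\begin{itemize}[itemsep=0pt]
\item Each $v\in V_\alpha$ with $\alpha\le M$ has a \emph{head} $v^+\in V_{\alpha+1}$ and a set of \emph{children} $C(v)\subseteq V_\alpha$. The child relation is acyclic.
\item Each $v\in V_{M+1}$ has a finite set of variables $\Var(v)$.
\item Each level $V_\alpha$ contains distinct \emph{named} nodes $e_\alpha$ for $e\in S$, and $e_\alpha^+=e_{\alpha+1}$. The other nodes are \emph{free}. Heads and children of free nodes are free.
\end{itemize}
\end{definition}

A node $v\in V_\alpha$ denotes a formula $\F(v)\in\Lang_\alpha$. It is $\bigwedge\Var(v)$ if $\alpha=M+1$, and otherwise
\[
\F(v):=\F(v^+)\wedge\bigwedge_{u\in C(v)}\dia\alpha\F(u).
\]
Thus $h_{\alpha+1}\F(v)\equiv\F(v^+)$ and $\ch_\alpha\F(v)=\{\F(u)\mid u\in C(v)\}$. We call $v$ \emph{closed} if $\F(v)$ is closed, and \emph{open} otherwise. In an \emph{induction on nodes}, the head and the children of a node precede it.

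We attach subsets of $S$ to the nodes. Write $\Var(e)$ for $\Var(e_{M+1})$. For $v\in V_{M+1}$ put $A(v):=\{e\mid\Var(v)\subseteq\Var(e)\}$ and $B(v):=\varnothing$. For $v\in V_\alpha$ with $\alpha\le M$ put
\begin{align*}
B(v)&:=\{e\mid v\in C(e_\alpha)\}, & I(v)&:=\{e\mid e\in B(u)\text{ for all }u\in C(v)\},\\
A(v)&:=A(v^+)\cap I(v), & K(v)&:=B(v^+)\cap I(v).
\end{align*}
By construction, $e\in A(v)$ implies $\F(e_\alpha)\vdash\F(v)$, and $e\in B(v)$ implies $\F(e_\alpha)\vdash\dia\alpha\F(v)$. The set $K(v)$ corresponds to case (ii) of Lemma~\ref{lem:dec}.

\begin{definition}[Certificate]
A \emph{certificate} is a diagram in which each free node $v$ has a \emph{shadow} $\hat v$, a closed free node of the same level, subject to the following conditions. First,
\begin{description}
\item[\textup{(P0)}] $\Var(\top)=\Var(\dia\beta f)=\varnothing$ and $\Var(f\wedge g)=\Var(f)\cup\Var(g)$ whenever these formulas are in $S$, and $\Var(f)\subseteq\Var(e)$ for each premise $e\Rightarrow f$.
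\end{description}
For all $\alpha\le M$ and all $v\in V_\alpha$:
\begin{description}[itemsep=0pt]
\item[\textup{(P1)}] $\top\notin B(v)$. If $f\in B(v)$, and either $e\Rightarrow f$ is a premise or $e$ is a conjunction with conjunct $f$, then $e\in B(v)$.
\item[\textup{(P2)}] If $f\wedge g\in B(v)$, then $f\in B(v)$, $g\in B(v)$ or $f\wedge g\in K(v)$.
\item[\textup{(P3)}] If $\dia\beta f\in B(v)$, then $\alpha\le\beta$, and $f\in A(v)\cup B(v)$ or $\dia\beta f\in K(v)$.
\item[\textup{(P4)}] If $\dia\beta f\in S$ and $\alpha\le\beta$, then $\dia\beta f\in B(f_\alpha)$.
\end{description}
For all $\alpha\le M$ and all free $v,w\in V_\alpha$:
\begin{description}[itemsep=0pt]
\item[\textup{(N0)}] The head of $\hat v$ is the shadow of $v^+$, and $\hat u\in C(\hat v)$ for all $u\in C(v)$.
\item[\textup{(N1)}] $K(w)\subseteq B(w)\subseteq I(w)$.
\item[\textup{(N2)}] $B(f_\alpha)\subseteq B(w)$ for all $f\in A(w)\cup B(w)$.
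\item[\textup{(N3)}] If $w$ is closed, then $B(v)\subseteq B(w)$ or $\hat v\in C(w)$.
\end{description}
Finally,
\begin{description}
\item[\textup{(N4)}] For each conclusion $e\Rightarrow f$ there is a free $w\in V_0$ with $f\in A(w)$ and $e\notin A(w)$.
\end{description}
\end{definition}

By (N0) and induction on nodes, $\F(\hat v)\vdash\F(v)^\circ$. The conditions (P0)--(P4) take care of the premises.

\begin{proposition}[Realization]\label{prop:real}
Given a certificate, let $\sigma p:=\F(p_0)$ for each variable $p\in S$. Then $\sigma e\equiv\F(e_0)$ for all $e\in S$, and $\sigma$ makes every premise provable.
\end{proposition}

\begin{proof}
The formula $\F(e_0)$ is the conjunction of $\Var(e)$ and of all $\dia\alpha\F(v)$ with $v\in V_\alpha$ and $e\in B(v)$. So (P0) and (P1) give $\F(\top_0)\equiv\top$. They also give $\F(e_0)\vdash\F(f_0)$ when $e\Rightarrow f$ is a premise or $f$ is a conjunct of $e$.

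Let $\chi:=\F(f_0)\wedge\F(g_0)$ if $e=f\wedge g$, and $\chi:=\dia\beta\F(f_0)$ if $e=\dia\beta f$. It remains to prove $\F(e_0)\equiv\chi$. We have seen that $\F(e_0)\vdash\chi$ in the first case. In the second, (P4) gives $\F(e_0)\vdash\dia\beta\F(f_\beta)$. With $(\mathsf4)$ it also gives $\F(e_0)\vdash\dia\alpha\F(u)$ for all $\alpha<\beta$ and $u\in C(f_\alpha)$. Hence $\F(e_0)\vdash\chi$ by $(\mathsf J)$.

Conversely, $\chi$ proves the variables in $\Var(e)$ by (P0). We show by induction on $v\in V_\alpha$ that $e\in B(v)$ implies $\chi\vdash\dia\alpha\F(v)$. If $e\in K(v)$, apply the inductive hypothesis to the head and the children of $v$, and use \eqref{eq:glue}. The other alternatives of (P2) are immediate, and those of (P3) follow from $(\mathsf m)$ and $(\mathsf4)$.
\end{proof}

\subsection{Adequacy and completeness}

The formulas of two unrelated free nodes may imply one another by accident. For closed nodes this is controlled by (N3). For open nodes we prevent it with fresh variables. Call a certificate \emph{separated} if, whenever the formulas of two free nodes of the same level $\alpha\le M$ share a variable, one of the nodes can be reached from the other by zero or more child steps.

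\begin{lemma}[Unravelling]\label{lem:unravel}
If there is a certificate of height $M$, there is a separated one.
\end{lemma}

\begin{proof}
A \emph{path} is a nonempty sequence $\pi$ of open free nodes, each being the head or a child of the previous one. There are finitely many paths. Let $\lambda\pi$ be the last node of $\pi$. We replace the open free nodes by the paths, giving $\pi$ the level and the shadow of $\lambda\pi$.

If $u$ is the head (or a child) of $\lambda\pi$, then the head (or a child) of $\pi$ is the path $\pi u$ when $u$ is open, and $u$ itself when $u$ is closed. In the set of children of a named node, each open free node $u$ is replaced by all paths ending in $u$. For each path $\pi$ of level $M+1$ and each $p\in\Var(\lambda\pi)$ take a fresh variable $p_\pi$. Let $\Var(\pi)$ consist of these variables, and add $p_\pi$ to every $\Var(e)$ that contains $p$.

Extend $\lambda$ by the identity on the remaining nodes. It is surjective, commutes with heads, and maps $C(v)$ onto $C(\lambda v)$. It preserves the sets $B$ everywhere and the sets $A$ at level $M+1$. Hence it preserves $I$, $A$ and $K$ everywhere. Every path is open, and the closed free nodes are unchanged. So we again have a certificate.

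Every variable of $\F(\pi)$ is of the form $p_\rho$ with $\rho$ extending $\pi$. Thus, if two paths share a variable, one extends the other. If they have the same level, the extension consists of child steps.
\end{proof}

\begin{theorem}[Adequacy]\label{thm:adequacy}
If there is a certificate of height $M$, then the rule is refuted by a substitution whose modalities are at most $M$.
\end{theorem}

\begin{proof}
We may assume that the certificate is separated. We show by induction on free nodes $w\in V_\alpha$ that, for all $e\in S$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\F(e_\alpha)\vdash\F(w)$ implies $e\in A(w)$;
\item $\F(e_\alpha)\vdash\dia\alpha\F(w)$ implies $e\in B(w)$.
\end{enumerate}
At level $M+1$ both follow from Lemma~\ref{lem:basic}.1. Let $\alpha\le M$. If $\F(e_\alpha)\vdash\F(w)$, then $\F(e_{\alpha+1})\vdash\F(w^+)$ and $\F(e_\alpha)\vdash\dia\alpha\F(u)$ for all $u\in C(w)$. So (a) follows from the inductive hypothesis.

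We prove (b) by a secondary induction on the node $e_\alpha$, using Lemma~\ref{lem:dec}. In case (ii), the main inductive hypothesis gives $e\in K(w)$, and (N1) applies. In case (i), there is $v\in V_\alpha$ with $e\in B(v)$ such that
\begin{equation}\label{eq:vw}
\F(v)\vdash\F(w)\quad\text{or}\quad\F(v)\vdash\dia\alpha\F(w).
\end{equation}
It suffices to show that $B(v)\subseteq B(w)$.
\begin{description}[itemsep=2pt]
\item[\normalfont($v=f_\alpha$ \emph{is named}):] By (a) and the secondary inductive hypothesis, $f\in A(w)\cup B(w)$. Apply (N2).
\item[\normalfont($v$ \emph{is free and $w$ is closed}):] If $\hat v\in C(w)$, then $\F(w)\vdash\dia\alpha\F(v)^\circ$. Applying $\circ$ to \eqref{eq:vw} would give $\F(v)^\circ\vdash\dia\alpha\F(v)^\circ$, against irreflexivity. So (N3) gives the inclusion.
\item[\normalfont($v$ \emph{is free and $w$ is open}):] By \eqref{eq:vw}, $\F(v)$ and $\F(w)$ share a variable. If $v$ were reached from $w$ by one or more child steps, we would have $\F(w)\vdash\dia\alpha\F(v)$, again against irreflexivity. So $w$ is reached from $v$. The sets $B$ increase along child steps, by (N1).
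\end{description}

Now take $\sigma$ from Proposition~\ref{prop:real}. For a conclusion $e\Rightarrow f$, let $w$ be given by (N4). Then $\sigma f\vdash\F(w)$, whereas $\sigma e\nvdash\F(w)$ by (a). Hence $\sigma e\nvdash\sigma f$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:completeness}
Let $\sigma$ refute the rule, and let $M$ be at least every modality of the formulas $\sigma e$. Then there is a certificate of height $M$ with $2^{O(|S|)}$ nodes on each level and at most $2^{|S|}$ variables.
\end{theorem}

\begin{proof}
For $\varphi\in\Lang_\alpha$ put
\[
A^*(\varphi):=\{e\mid\sigma e\vdash\varphi\},\qquad B^*_\alpha(\varphi):=\{e\mid\sigma e\vdash\dia\alpha\varphi\}.
\]
Replacing $\sigma e$ by $h_\alpha\sigma e$ does not change these sets. Let $\Phi_0$ be the closure of $\{\sigma e\mid e\in S\}$ under $\ch_0$. For $\alpha\le M$, let $\Phi_{\alpha+1}$ be the closure of $h_{\alpha+1}\Phi_\alpha$ under $\ch_{\alpha+1}$. All these sets are finite.

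The \emph{type} of $\varphi\in\Phi_\alpha$ records the level $\alpha$, whether $\varphi$ is closed, and the four sets $A^*(\varphi)$, $B^*_\alpha(\varphi)$, $A^*(\varphi^\circ)$, $B^*_\alpha(\varphi^\circ)$. Each level has at most $2\cdot16^{|S|}$ types. By trichotomy, the formulas $\dia\alpha\varphi^\circ$ are linearly preordered by $\vdash$. So each type $\tau$ that occurs has a representative $\varphi_\tau$ with
\begin{equation}\label{eq:min}
\dia\alpha\varphi^\circ\vdash\dia\alpha\varphi_\tau^\circ\quad\text{for all $\varphi\in\Phi_\alpha$ of type $\tau$.}
\end{equation}

\emph{The diagram.} For each such $\tau$ take free nodes $v_\tau$ and $w_\tau$ on its level, identified if $\varphi_\tau$ is closed. Both have shadow $w_\tau$. Label the nodes by
\[
|e_\alpha|:=h_\alpha\sigma e,\qquad|v_\tau|:=\varphi_\tau,\qquad|w_\tau|:=\varphi_\tau^\circ .
\]
At level $M+1$, let $\Var(v)$ be the set of variables of $|v|$. At a level $\alpha\le M$, let the heads of $v_\tau$ and $w_\tau$ be $v_{\tau'}$ and $w_{\tau'}$, where $\tau'$ is the type of $h_{\alpha+1}\varphi_\tau$. Put
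\begin{align*}
C(e_\alpha)&:=\{v\in V_\alpha: \sigma e\vdash\dia\alpha|v|\},\\
C(w_\tau)&:=\{w_\rho\in V_\alpha: \varphi_\tau^\circ\vdash\dia\alpha\varphi_\rho^\circ\},\\
C(v_\tau)&:=\{v_\rho:\rho\text{ is the type of some }\chi\in\ch_\alpha\varphi_\tau\}\quad\text{if }v_\tau\ne w_\tau .
\end{align*}
If $\chi\in\ch_\alpha\varphi_\tau$ has type $\rho$, then $w_\rho\in C(w_\tau)$ by \eqref{eq:min}. This gives (N0). It also shows that $u\in C(v)$ always implies $|v|^\circ\vdash\dia\alpha|u|^\circ$, so the child relation is acyclic by irreflexivity. Induction on nodes shows that the closed free nodes are exactly the $w_\tau$.

\emph{The attached sets.} Clearly $B(v)=B^*_\alpha(|v|)$ for every $v\in V_\alpha$, both sets being empty at level $M+1$. For $\alpha\le M$ we have:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|v^+|$ and $h_{\alpha+1}|v|$ have the same sets $A^*$ and $B^*_{\alpha+1}$;
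\item $A^*(|v|)\cup B(v)\subseteq I(v)$;
\item if $v$ is free, then $I(v)\subseteq B^*_\alpha(\chi)$ for all $\chi\in\ch_\alpha|v|$.
\end{enumerate}
Item (a) holds by the definition of types. For (b), each $u\in C(v)$ has $B(u)=B^*_\alpha(\chi)$ for some $\chi$ with $|v|\vdash\dia\alpha\chi$. For (c), each $\chi\in\ch_\alpha|v|$ has $B^*_\alpha(\chi)=B(u)$ for some $u\in C(v)$. Indeed, if $\chi'\in\ch_\alpha\varphi_\tau$ has type $\rho$, then $v_\rho\in C(v_\tau)$ serves for $\chi'$, and $w_\rho\in C(w_\tau)$ serves for $(\chi')^\circ$.

At level $M+1$ we have $A^*(|v|)=A(v)$. By (a)--(c), \eqref{eq:split} and downward induction on the level, $A^*(|v|)\subseteq A(v)$ for all $v$, with equality if $v$ is free.

\emph{The conditions.} Conditions (P0), (P1) and (P4) are immediate. For (P2) and (P3), let $e\in B(v)$ and apply Lemma~\ref{lem:dec} to $|e_\alpha|\vdash\dia\alpha|v|$. In case (ii), $e\in K(v)$ by (a) and (b). Note also that $e=\dia\beta f$ forces $\alpha\le\beta$, as otherwise $|e_\alpha|=\top$. Now consider case (i). If $e=f\wedge g$, the children of $|e_\alpha|$ are those of $|f_\alpha|$ and $|g_\alpha|$, so $f$ or $g$ lies in $B(v)$. If $e=\dia\beta f$ with $\beta>\alpha$, they are those of $|f_\alpha|$, so $f\in B(v)$. If $e=\dia\alpha f$, the only child is $|f_\alpha|$, so $f\in A(v)\cup B(v)$.

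Condition (N1) follows from (a)--(c) and \eqref{eq:glue}. For (N2), if $f\in A(w)\cup B(w)$, then $\dia\alpha|f_\alpha|\vdash\dia\alpha|w|$. For (N3), suppose that $w$ is closed and $\hat v\notin C(w)$. Then $|w|\nvdash\dia\alpha|v|^\circ$, so trichotomy gives $\dia\alpha|v|\vdash\dia\alpha|v|^\circ\vdash\dia\alpha|w|$. For (N4), take $v_\tau$ where $\tau$ is the type of $\sigma f$.

Finally, identify any two variables that belong to the same sets $\Var(e)$. This preserves (P0), the attached sets and closedness, and leaves at most $2^{|S|}$ variables.
\end{proof}

\subsection{The decision procedure}

\begin{theorem}\label{thm:upper}
Admissibility in $\RC$ is in \ExpSpace. Every non-admissible rule of size $n$ is refuted by a substitution whose modalities are at most $2^{2^{O(n)}}$.
\end{theorem}

\begin{proof}
We guess a certificate as in Theorem~\ref{thm:completeness}, from the top level downwards, without fixing $M$ in advance. With each node we store its sets $A$ and $B$, its shadow, and whether it is closed. To compute these data and check the conditions at level $\alpha$, we need only that level and the data of level $\alpha+1$.

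Let $N\ge1$ be the least number above all modalities in $S$. The conditions depend on $\alpha$ only through $\min(\alpha,N)$, which we keep in a counter. The counter starts at $N$, stays there for a guessed number of levels, and then decreases by one at each level. When it reaches $0$, we check (N4) and stop.

By Theorems~\ref{thm:adequacy} and~\ref{thm:completeness}, this procedure accepts exactly the non-admissible rules. It uses nondeterministic space $2^{O(n)}$, so Savitch's theorem gives the first claim. A shortest accepting computation repeats no configuration, which bounds $M$ and gives the second.
\end{proof}

Formulas modulo $\equiv$ form the free $\RC$-algebra on countably many generators, with operations $\top$, $\wedge$ and $\dia\alpha$. The closed formulas form the algebra of worms (see \cite{Bek18}).

\begin{corollary}\label{cor:universal}
The universal theories of these two algebras are decidable in \ExpSpace. For each $k\ge1$, admissibility is decidable in the fragment of $\RC$ whose rules and substitutions use only modalities below $k$.
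\end{corollary}

\begin{proof}
A universal sentence is equivalent to a conjunction of exponentially many rules of linear size. For worms, search only for certificates without variables. A closed refuting substitution yields one, and any such certificate is separated and yields a closed refuting substitution. For the last claim, fix $M=k-1$.
\end{proof}

\section{Lock systems}

We obtain the lower bound through a combinatorial problem. This section shows that the problem is \ExpSpace-hard, and the next one expresses it by a rule.

\subsection{Solutions and schedules}

A \emph{track} is a finite directed graph with a start vertex, in which every vertex has an outgoing edge.

\begin{definition}[Lock system]
A \emph{lock system} consists of a number $n\ge1$, written in unary, and finitely many disjoint tracks, each being a \emph{lock} or a \emph{lane}. One lane, the \emph{main lane}, carries $2^n$ tokens, which are the \emph{addresses} $a\in\{0,1\}^n$. Every other track carries one token, with which we identify it.

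A \emph{guard} is the set of all tokens of one lane, or one of the sets $k_{i,b}:=\{a\mid a_i=b\}$. We write $k_*$ for the set of all addresses. Each lock $j$ has a set $Z_j$ of lane vertices, its \emph{zone}, and each lock vertex \emph{bars} some set of guards.
\end{definition}

A \emph{configuration} places some of the tokens on vertices of their tracks. It is \emph{safe} unless
\begin{quote}
$(*)$ some lock $j$ is at a vertex that bars a guard $k$, while some token of $k$ is at a vertex of $Z_j$.
\end{quote}
A \emph{move} takes one token along an edge, from a safe configuration to a safe configuration. A token may be \emph{removed} if it could make infinitely many moves while all others stand still. A \emph{solution} is a finite sequence of moves and removals that starts with all tokens at their start vertices, which must be a safe configuration, and ends with no token left.

A \emph{schedule} gives each token an infinite walk $v_0v_1\cdots$ from its start vertex and a bounded sequence of natural numbers $0=\alpha_0\le\alpha_1\le\cdots$. The token \emph{occupies} $v_r$ at all times from $\alpha_r$ to $\alpha_{r+1}$ inclusive, and \emph{crosses} the edge $v_rv_{r+1}$ at time $\alpha_{r+1}$. The schedule is \emph{safe} if $(*)$ never holds of vertices occupied at the same time.

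\begin{lemma}\label{lem:schedule}
\leavevmode
\begin{enumerate}[itemsep=0pt]
\item A system with a solution has a safe schedule with no crossing at time $0$.
\item A system with a safe schedule whose times are at most $M$ has a solution consisting of $M+1$ rounds, in each of which the steps of any one token are consecutive.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Perform the $r$-th step at time $r\ge1$, reading a removal as the infinitely many moves that justify it. Only one token moves at any time, and $(*)$ involves only two tokens, so the schedule is safe.

2. In round $\alpha$, let the tokens in turn make their crossings of time $\alpha$. A token with infinitely many such crossings is removed instead. Throughout the round, each remaining token stands at a vertex that it occupies at time $\alpha$. So all steps are legal.
\end{proof}

\subsection{Addressed automata}

An \emph{addressed automaton} consists of a unary number $n\ge1$ and a nondeterministic finite automaton with one initial state, in which a transition may carry one test of the form $a_i=b$. A word is \emph{common} if, for every $a\in\{0,1\}^n$, it has an accepting run whose tests are all true of $a$. The next lemma is a variant of results of Barcel\'o, Libkin and Reutter on parameterized regular expressions \cite{BLR}.

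\begin{lemma}\label{lem:automata}
The existence of a common word is \ExpSpace-hard. Moreover, there are addressed automata of size polynomial in $n$ that have common words, but none of length at most $2^{2^n}$.
\end{lemma}

\begin{proof}
The following problem is \ExpSpace-hard \cite{EmdeBoas}: given $n$ in unary and a set of tiles with horizontal and vertical compatibility relations, decide whether some rectangle of width $2^n$ can be tiled with prescribed first and last tiles. Write a tiling row by row as a sequence of blocks. A block consists of a column number in $n$ bits, least significant first, followed by a tile. For the address $a$, the automaton checks that:
\begin{itemize}[itemsep=0pt]
\item the word is a sequence of blocks, and the first and last blocks have numbers $0$ and $2^n-1$ and the prescribed tiles;
\item consecutive tiles are horizontally compatible, unless the second one is in a block with number $0$;
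\item a block that follows a block with number $a$ has number $a+1$ modulo $2^n$;
\item the tiles of successive blocks with number $a$ are vertically compatible.
\end{itemize}
Each check needs polynomially many states and consults $a_i$ only when reading the $i$-th bit of a block. So their product is an addressed automaton of polynomial size. Its common words are exactly the codes of tilings.

The usual reduction to tiling spends a row on each step of a Turing machine. For the second claim, apply it to a machine that accepts after more than $2^{2^n}$ steps in space $2^{O(n)}$.
\end{proof}

\subsection{An oscillator}

We need tokens that can move for arbitrarily long without becoming removable. The obstacle is that a lock and a one-token lane can only exclude one fixed set of vertices of the first against one fixed set of vertices of the second. We therefore spread the work over many pairs.

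Take $12$ locks and $12$ one-token lanes. The complete bipartite graph between them splits into six Hamiltonian cycles: for $0\le r<6$, join lock $l$ to lanes $l+2r$ and $l+2r+1$ modulo $12$. Traverse these cycles one after another from a common vertex, and repeat. This gives a sequence $(\nu(i))_{i\in\mathbb Z}$ of tokens, of period $144$, that alternates between locks and lanes. Every token occurs among any $48$ consecutive terms. Every pair of a lock and a lane equals $\{\nu(i-1),\nu(i)\}$ for exactly one $i$ modulo $144$.

The vertices of the track $t$ are the residues $i$ modulo $144$ with $\nu(i)=t$, each with an edge to the next such residue. For every $i$, we forbid $\nu(i)$ to be at $i$ while $\nu(i-1)$ is at any of its vertices among $i-96,\dots,i-2$. To do so, put the lane vertices concerned in the zone of the lock, and let the lock vertices concerned bar the lane. As each pair is treated only once, nothing else is forbidden.

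For $s\in\mathbb Z$, let $O_s$ place each token $t$ at the greatest $i\le s$ with $\nu(i)=t$. Note that $s-48<i\le s$. The start vertices are given by $O_0$.

\begin{lemma}\label{lem:osc}
Each $O_s$ is safe, and the only move from $O_s$ leads to $O_{s+1}$. In particular, no token can move twice in a row. There are distinct lanes $t_1,t_2$ with vertices $o_1,o_2$ such that no $O_s$ has both $t_1$ at $o_1$ and $t_2$ at $o_2$.
\end{lemma}

\begin{proof}
If $\nu(i)$ is at $i$ in $O_s$, then $\nu(i-1)$ is at some $i'$ with $-1\le i'-i\le47$. Modulo $144$ this range is disjoint from $[-96,-2]$, so $O_s$ is safe.

The next vertex $i$ of a token satisfies $s<i\le s+48$. If $i=s+1$, the move leads to $O_{s+1}$. Otherwise $\nu(i-1)$ is at some $i'$ with $i-96\le s-48<i'\le s\le i-2$, and the move is forbidden.

Finally, let $t_1=\nu(o_1)$ be any lane. The lanes $\nu(o_1+72)$ and $\nu(o_1+74)$ differ, since no pair is repeated. So we can choose $o_2\in\{o_1+72,o_1+74\}$ with $t_2:=\nu(o_2)\ne t_1$. These two residues never lie among $48$ consecutive ones.
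\end{proof}

\subsection{Simulation of automata}

Fix an addressed automaton over an alphabet $\Sigma$, and two new symbols $\triangleright,\triangleleft$. We build a lock system of polynomial size from five kinds of components. Every lane has its own vertex $\fin$, whose only outgoing edge is a loop.

\medskip\noindent\emph{The leader} is a lane whose other vertices are the pairs $(c,r)$ with $c\in\Sigma\cup\{\triangleright,\triangleleft\}$ and $r\in\mathbb Z_3$. It starts at $(\triangleright,0)$. There are edges $(c,r)\to(c',r+1)$ for $c\ne\triangleleft$ and $c'\ne\triangleright$, and edges $(\triangleleft,r)\to\fin$.

\medskip\noindent\emph{The main lane} has the vertices $(\delta,r)$, where $\delta$ is a transition, $\triangleright$ or $\triangleleft$, and $r\in\mathbb Z_3$. It starts at $(\triangleright,0)$. For $\delta\ne\triangleleft$, let $q$ be the target of $\delta$, or the initial state if $\delta=\triangleright$. There is an edge $(\delta,r)\to(\delta',r+1)$ if $\delta'$ is a transition leaving $q$, or if $\delta'=\triangleleft$ and $q$ is accepting. Every vertex also has an edge to $\fin$. The \emph{letter} of $\delta$ is the letter that it reads, or $\delta$ itself for $\triangleright$ and $\triangleleft$.

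\medskip\noindent\emph{The oscillator} is as above, with an edge to $\fin$ from every vertex of its lanes.

\medskip\noindent\emph{The switches} are locks, one for each of the following triples $(z,x,k)$, which we call \emph{conflicts}. Here $z$ is a vertex of the leader, $x$ is a vertex of the main lane, and $k$ is a guard.
\begin{description}[itemsep=0pt]
\item[\textup{(C1)}] $((c,r),(\delta,r+1),k_*)$ for all $c$, $\delta$ and $r$.
\item[\textup{(C2)}] $((c,r),(\delta,r),k_*)$ if $c$ is not the letter of $\delta$.
\item[\textup{(C3)}] $(z,(\delta,r),k_{i,1-b})$ for every $z$, if $\delta$ has the test $a_i=b$.
\item[\textup{(C4)}] $(\fin,(\delta,r),k_*)$ if $\delta\ne\triangleleft$.
\end{description}
The conflict \emph{arises} if the leader is at $z$ while a token of $k$ is at $x$. Its switch is the cycle $L\to L'\to R\to R'\to L$. The zone consists of $z$, $x$, and the vertices of $t_1$ and $t_2$ other than $o_1$, $o_2$ and $\fin$. The vertex $R$ bars $k$, and the other three bar the leader. In addition, $L'$ bars $t_1$ and $R'$ bars $t_2$. The switch starts at $R$ if $z$ is the start of the leader, and at $L$ otherwise.

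\medskip\noindent\emph{The brake} is a lock with start vertex $\mathsf{wait}$, an edge $\mathsf{wait}\to\mathsf{go}$ and a loop at $\mathsf{go}$. Its zone consists of all vertices of the leader and the vertices $\fin$ of the other lanes. The vertex $\mathsf{go}$ bars the leader, and $\mathsf{wait}$ bars all other lanes.

\begin{proposition}\label{prop:sim}
This system has a solution if and only if the automaton has a common word. If it has a safe schedule with times at most $M$, there is a common word of length at most $M$.
\end{proposition}

\begin{proof}
Take a solution up to its first removal, and continue with the moves that justify this removal. We get an infinite sequence of moves, with all tokens present, in which eventually only one token $t$ moves.

The leader is always in the zone of the brake. So the brake stays at $\mathsf{wait}$, and no lane token except the leader reaches $\fin$. Hence the oscillator passes through the configurations $O_s$. No conflict arises, because each vertex of its switch bars the leader or $k$. Until the leader reaches $\fin$, (C1) ensures that it has made either as many moves as any given address, or one more. Once it is at $\fin$, all addresses are at vertices $(\triangleleft,r)$ by (C4), and cannot move.

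It follows that $t$ is neither the brake nor an address. By Lemma~\ref{lem:osc} it is not in the oscillator. Nor is it a switch: one of $t_1,t_2$ stays in its zone, which makes $L'$ or $R'$ unavailable. So $t$ is the leader, and it reaches $\fin$ after spelling some word $\triangleright w\triangleleft$. Each address makes its $r$-th move when the leader has made exactly $r$ moves. By (C2)--(C4), it traces an accepting run on $w$ whose tests are true. So $w$ is common.

The leader makes $|w|+1$ moves to vertices other than $\fin$, and addresses move between any two of them. In the solution of Lemma~\ref{lem:schedule}.2 these moves fall in different rounds. Hence $|w|\le M$.

Conversely, let $w$ be common. The initial configuration is safe, since no conflict involves the two start vertices. We want the leader to spell $\triangleright w\triangleleft$, each of its moves being followed by one move of every address along an accepting run with true tests, and then to move to $\fin$. No conflict arises in this sequence. We carry it out while keeping all switches at $L$ or $R$ between its moves, so that the oscillator can advance freely.

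Suppose that the next intended move is forbidden by the switch of $(z,x,k)$. Either the switch is at $L$ and the leader is about to enter $z$, or it is at $R$ and a token of $k$ is about to enter $x$. The present configuration is safe and no conflict arises in the next one. So in both cases the leader is not at $z$ and no token of $k$ is at $x$. Advance the oscillator until $t_1$ is at $o_1$ in the first case, or $t_2$ is at $o_2$ in the second. Now move the switch twice. It no longer forbids the intended move.

When the leader is at $\fin$, remove it, and then remove the brake. All other lane tokens can now move to $\fin$ and be removed. After that the remaining locks can be removed.
\end{proof}

\section{From lock systems to rules}

\subsection{The rule of a lock system}

Write $\varphi>_\alpha\psi$ for $\varphi\vdash\dia\alpha h_\alpha\psi$. This is equivalent to $h_\alpha\varphi\vdash\dia\alpha h_\alpha\psi$.

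\begin{lemma}\label{lem:order}
\leavevmode
\begin{enumerate}[itemsep=0pt]
\item The relation $>_\alpha$ is transitive and irreflexive. If $\varphi'\vdash\varphi$ and $\varphi>_\alpha\psi$, then $\varphi'>_\alpha\psi$.
\item If $\bigwedge_i\varphi_i>_\alpha\psi$, then $\varphi_i>_\alpha\psi$ for some $i$, or $\bigwedge_i\varphi_i>_{\alpha+1}\psi$.
\item If $\mu$ has no modality, $\varphi\wedge\mu\vdash\psi$ and $\varphi\nvdash\D\psi$, then $\varphi>_\alpha\psi$ holds for no $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $(\mathsf4)$ and Lemma~\ref{lem:basic}.3, and part 2 from Lemma~\ref{lem:dec}. For part 3, iterating \eqref{eq:split} shows that $\psi$ is equivalent to a conjunction of $h_\alpha\psi$ and of formulas $\dia\beta\chi$ with $\beta<\alpha$. So $\varphi>_\alpha\psi$ would give $\varphi\wedge\mu\vdash\dia\alpha\psi\vdash\D\psi$ by $(\mathsf J)$, contrary to Lemma~\ref{lem:basic}.2.
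\end{proof}

Fix a lock system. We use variables $G_v$ for the vertices, $X_{vu}$ for the edges $v\to u$, $Y_k$ for the guards, and $D_t$ for the tokens that are not addresses. We also use variables $H,U,T,W_0,\dots,W_n$. For $1\le i\le n$ and $b\in\{0,1\}$ put
\[
P_v:=G_v\wedge\bigwedge_{v\to u}X_{vu},\qquad Q_k:=\D(Y_k\wedge H),\qquad E_{i,b}:=\D^{n-i}Q_{k_{i,b}} .
\]
Each token $t$ will be represented by a formula $\theta_t$, and $P_v>_\alpha\theta_t$ will hold when $t$ occupies $v$ at time $\alpha$.

\begin{definition}
The \emph{rule of the lock system} has the following premises.
\begin{description}[itemsep=1pt]
\item[\textup{(R1)}] $P_u\Rightarrow X_{vu}$ for each edge $v\to u$.
\item[\textup{(R2)}] $D_j\Rightarrow G_v$ for each vertex $v$ of a lock $j$; and $Y_k\Rightarrow G_v$ for each vertex $v$ of a lane, where $k$ is the set of all tokens of that lane.
\item[\textup{(R3)}] $D_j\Rightarrow P_v$ if $v\in Z_j$; and $Y_k\Rightarrow P_v$ if $v$ bars $k$.
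\item[\textup{(R4)}] For each token $t$ that is not an address, $P_v\Rightarrow\D D_t$, where $v$ is its start vertex; and also $Y_{\{t\}}\wedge H\Rightarrow D_t$ if $t$ is on a lane.
\item[\textup{(R5)}] $\D U\Rightarrow U$ and $P_v\Rightarrow U$, where $v$ is the start of the main lane.
\item[\textup{(R6)}] $\D^nU\Rightarrow T$, $\D^nQ_{k_*}\Rightarrow T$, and $\D^i(E_{i,0}\wedge E_{i,1})\Rightarrow T$ for all $i$.
\item[\textup{(R7)}] $W_{i-1}\Rightarrow\D(W_i\wedge E_{i,b})$ for all $i$ and $b$; and $W_n\Rightarrow\D Y_k$ for each guard $k\subseteq k_*$.
\end{description}
Its conclusions are $H\Rightarrow\D\top$, $W_0\Rightarrow T$, and $Y_{\{t\}}\Rightarrow\D D_t$ for each lane token $t$ that is not an address.
\end{definition}

The rule has polynomial size and its only modality is $\D$.

\subsection{From refutations to schedules}

There are too many addresses to give each its own variable. Instead, (R5)--(R7) force a formula for every address to be present in the value of $T$. This part of the rule follows the idea of defender's forcing in simulation games \cite{JS}.

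In this subsection $\sigma$ refutes the rule, and we write $\varphi$ for $\sigma\varphi$ when $\varphi$ is built from its variables. Note that $H$ then has no modality, since $H\nvdash\D\top$.

\begin{lemma}\label{lem:address}
For each token $t$ there is a formula $\theta_t$, equal to $D_t$ if $t$ is not an address, such that $P_v\vdash\D\theta_t$ for the start vertex $v$ of $t$, and
\[
Y_k\wedge H\vdash\theta_t\quad\text{and}\quad Y_k\nvdash\D\theta_t\qquad\text{for every guard $k$ containing $t$.}
\]
\end{lemma}

\begin{proof}
Only addresses need an argument. For $a\in\{0,1\}^i$ with $0\le i\le n$, let $\Psi_a$ consist of
\[
\D^{n-i}U,\quad\D^{n-i}Q_{k_*},\quad\D^{n-i}Q_{k_{l,a_l}}\ (l\le i),\quad\D^{l-i}(E_{l,0}\wedge E_{l,1})\ (l>i).
\]
All these formulas are flat, because $U$ is flat by (R5). By induction on $i$ we find $\theta_a$ such that every member of $\Psi_a$ proves $\D\theta_a$, but $W_i\nvdash\D\theta_a$. We use Lemma~\ref{lem:flat} throughout.

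For $i=0$, every member of $\Psi_a$ proves $T$ by (R6), so $T$ is flat. Since $W_0\nvdash T$, one of its conjuncts $\D\theta_a$ is as required.

Now let $a\in\{0,1\}^{i-1}$ and $b\in\{0,1\}$. Then $\Psi_a=\{\D\chi\mid\chi\in\Psi'\}$, where $\Psi'$ is the list defining $\Psi_{ab}$ with $E_{i,0}\wedge E_{i,1}$ in place of $E_{i,b}$. Each $\chi\in\Psi'$ is flat and proves $\theta_a$ or $\D\theta_a$. If one of them proves $\theta_a$, then $\theta_a$ is flat, so all of them prove it, and we put $\xi:=\theta_a$. Otherwise we put $\xi:=\D\theta_a$.

In both cases $\xi$ is flat, follows from each member of $\Psi'$, and satisfies $\D\xi\vdash\D\theta_a$. Hence $W_i\wedge E_{i,1-b}\nvdash\xi$ by (R7). Let $\D\theta_{ab}$ be a conjunct of $\xi$ that does not follow from $W_i\wedge E_{i,1-b}$. It follows from $E_{i,0}\wedge E_{i,1}$, and so from $E_{i,b}$. This completes the induction.

Let $a$ be an address and $k$ a guard containing it. We have $U\vdash\D\theta_a$, which with (R5) settles the start vertex. We also have $Q_k\vdash\D\theta_a$, whereas $Y_k\nvdash\D\theta_a$ by (R7). By Lemma~\ref{lem:basic}.2, $Y_k\wedge H\nvdash\D\theta_a$. Therefore $Y_k\wedge H\vdash\theta_a$.
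\end{proof}

\begin{proposition}\label{prop:toschedule}
If the rule is refuted by a substitution whose modalities are at most $M$, then the system has a safe schedule with times at most $M$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:address} and~\ref{lem:order}.3,
\begin{equation}\label{eq:guard}
Y_k>_\alpha\theta_t\quad\text{holds for no $\alpha$ and no $t\in k$.}
\end{equation}
Hence $G_v>_\alpha\theta_t$ never holds for a vertex $v$ on the track of $t$. This follows from (R2), using \eqref{eq:guard} for lanes and irreflexivity for locks.

We construct the walk of $t$ so that $P_v>_\alpha\theta_t$ whenever $t$ occupies $v$ at time $\alpha$. Initially $P_{v_0}>_0\theta_t$. Given $P_{v_r}>_{\alpha_r}\theta_t$, let $\alpha_{r+1}$ be the least $\alpha\ge\alpha_r$ for which $P_{v_r}>_{\alpha+1}\theta_t$ fails. It is at most $M$, by Lemma~\ref{lem:basic}.1. By Lemma~\ref{lem:order}.2, some conjunct of $P_{v_r}$ stands in the relation $>_{\alpha_{r+1}}$ to $\theta_t$. It is not $G_{v_r}$, so it is some $X_{v_ru}$. Put $v_{r+1}:=u$. Then $P_u>_{\alpha_{r+1}}\theta_t$ by (R1).

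Suppose that at time $\alpha$ a lock $j$ occupies a vertex $v$ that bars $k$, and a token $t\in k$ occupies $u\in Z_j$. By (R3),
\[
Y_k\vdash P_v>_\alpha\theta_j\vdash P_u>_\alpha\theta_t .
\]
This contradicts \eqref{eq:guard}, so the schedule is safe.
\end{proof}

\subsection{From schedules to refutations}

\begin{proposition}\label{prop:torefutation}
If the system has a safe schedule with no crossing at time $0$, then its rule is not admissible.
\end{proposition}

\begin{proof}
Let all times be at most $M$. Take distinct variables $p$ and $q_{t,\alpha}$, for lane tokens $t$ and $\alpha\le M$. For lane tokens $t$ and locks $j$ define
\begin{align*}
\eta_t^\alpha&:=\dia\alpha q_{t,\alpha}, &
\theta_t^\alpha&:=p\wedge\bigwedge_{\alpha\le\beta\le M}\eta_t^\beta,\\
\eta_j^\alpha&:=\bigwedge\{\dia\alpha\theta_t^\alpha\mid t\text{ occupies a vertex of $Z_j$ at time }\alpha\}, &
\theta_j^\alpha&:=\bigwedge_{\alpha\le\beta\le M}\eta_j^\beta .
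\end{align*}
All four formulas lie in $\Lang_\alpha$. For any token $t$ write $\theta_t:=\theta_t^0$. For a guard $k$ put
\begin{align*}
\Xi_k^\alpha&:=\{q_{t,\alpha}\mid t\in k\}\cup\{\theta_j^\alpha\mid\text{at time $\alpha$, lock $j$ occupies a vertex barring }k\},\\
\kappa_k^\alpha&:=\bigwedge\{\dia\beta\chi\mid\alpha\le\beta\le M,\ \chi\in\Xi_k^\beta\}.
\end{align*}
Let $T_a:=\D\theta_a$ for addresses $a$, and $T_a:=\D(T_{a0}\wedge T_{a1})$ for shorter strings $a$, down to the empty string $\epsilon$. The substitution is
\begin{gather*}
\sigma G_v:=\bigwedge\{\eta_t^\alpha\mid t\text{ occupies $v$ at time }\alpha\},\\
\sigma X_{vu}:=\bigwedge\{\dia\alpha\theta_t^\alpha\mid t\text{ crosses $vu$ at time }\alpha\},\\
\sigma D_t:=\theta_t,\quad\sigma Y_k:=\kappa_k^0,\quad\sigma H:=p,\quad\sigma U:=\bigwedge_{a\in k_*}T_a,\quad\sigma T:=T_\epsilon,\\
\sigma W_n:=\bigwedge_{k\subseteq k_*}\D\sigma Y_k,\qquad\sigma W_{i-1}:=\bigwedge_{b\in\{0,1\}}\D(\sigma W_i\wedge\sigma E_{i,b}).
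\end{gather*}

\emph{The premises.} We first show that
\begin{equation}\label{eq:P}
\sigma P_v\equiv\bigwedge\{\dia\alpha\theta_t^\alpha\mid t\text{ occupies $v$ at time }\alpha\}.
\end{equation}
The right side proves the left, because $\dia\alpha\theta_t^\alpha\vdash\eta_t^\alpha$ by $(\mathsf4)$. Conversely, let $t$ occupy $v$ at time $\alpha$, and let this visit end by crossing $vu$ at time $\beta\ge\alpha$. Then $\sigma X_{vu}\vdash\dia\beta\theta_t^\beta$, and $\sigma G_v\vdash\eta_t^\gamma$ for $\alpha\le\gamma<\beta$. Since $\eta_t^\gamma$ is a conjunction of formulas $\dia\gamma\chi$, axiom $(\mathsf J)$ gives $\sigma P_v\vdash\dia\beta\theta_t^\alpha\vdash\dia\alpha\theta_t^\alpha$.

Now (R1)--(R5) and (R7) follow directly from \eqref{eq:P} and the definitions. For (R6), observe that if $\chi\vdash T_{a'}$ for all extensions $a'$ of $a$ by $r$ bits, then $\D^r\chi\vdash T_a$. We have $\sigma U\vdash T_a$ for all addresses $a$, and $\sigma Q_k\vdash T_a$ for $a\in k\subseteq k_*$. This gives the first two sequents. It also gives $\sigma E_{i,b}\vdash T_a$ for all strings $a$ of length $i$ ending in $b$, and hence the third.

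\emph{The conclusions.} Clearly $p\nvdash\D\top$. Next we show, by downward induction on $\alpha\le M+1$, that
\begin{equation}\label{eq:neg}
\kappa_k^\alpha\nvdash\dia\alpha\theta_t^\alpha\quad\text{for all }t\in k.
\end{equation}
This holds for $\kappa_k^{M+1}=\top$. For $\alpha\le M$ apply Lemma~\ref{lem:dec}. Case (ii) is excluded by the inductive hypothesis. In case (i), some $\chi\in\Xi_k^\alpha$ proves $\dia\alpha q_{t,\alpha}$. By Lemma~\ref{lem:basic}.1, $\chi$ is a formula $\theta_j^\alpha$ containing $q_{t,\alpha}$. This variable can occur only in the conjunct $\eta_j^\alpha$, so $t$ occupies a vertex of $Z_j$ at time $\alpha$. That contradicts safety.

Taking $\alpha=0$ in \eqref{eq:neg} settles the conclusions $Y_{\{t\}}\Rightarrow\D D_t$. For $W_0\Rightarrow T$ we also need that
\begin{equation}\label{eq:tag}
q_{a,0}\text{ does not occur in }\sigma Y_{k_{i,b}}\text{ if }a_i\ne b.
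\end{equation}
Otherwise, at time $0$ some lock $j$ occupies a vertex barring $k_{i,b}$ while $a$ occupies a vertex of $Z_j$. But all addresses occupy exactly the start vertex at time $0$, so the members of $k_{i,b}$ would violate safety.

We show that $\sigma W_i\nvdash T_a$ for all $a\in\{0,1\}^i$, by downward induction on $i$ and Lemma~\ref{lem:flat}. If $\sigma W_n\vdash T_a$, then $\sigma Y_k$ proves $\theta_a$ or $\D\theta_a$ for some guard $k\subseteq k_*$. The first is impossible: applying $h_{M+1}$ would give $\top\vdash p$. The second contradicts \eqref{eq:neg} if $a\in k$, and \eqref{eq:tag} if $a\notin k$.

If $\sigma W_{i-1}\vdash T_a$, then for some $b$ the formula $\sigma W_i\wedge\sigma E_{i,b}$ proves the flat formula $T_{a0}\wedge T_{a1}$. Let $a'$ be $a$ followed by $1-b$. Then $\sigma W_i$ or $\sigma E_{i,b}$ proves $T_{a'}$. The former contradicts the inductive hypothesis. The latter contradicts \eqref{eq:tag}, since $T_{a'}$ contains $q_{a'',0}$ for every address $a''$ extending $a'$. Thus $\sigma W_0\nvdash\sigma T$.
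\end{proof}

\subsection{The Admissibility theorem}

\begin{theorem}[Admissibility]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Admissibility in $\RC$ is \ExpSpace-complete. It is \ExpSpace-hard already for single-conclusion rules whose only modality is $\dia0$.
\item Every non-admissible rule of size $n$ has a refuting substitution with modalities at most $2^{2^{O(n)}}$. There are non-admissible single-conclusion rules in $\dia0$ alone, of size polynomial in $n$, all of whose refuting substitutions use a modality $\ge2^{2^n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Given an addressed automaton, form its lock system and the rule of that system, and apply Lemma~\ref{lem:single}. This takes polynomial time and produces a single-conclusion rule in $\dia0$ alone.

If the automaton has a common word, this rule is not admissible, by Proposition~\ref{prop:sim}, Lemma~\ref{lem:schedule}.1 and Proposition~\ref{prop:torefutation}. If the rule is refuted by a substitution with modalities at most $M$, then there is a common word of length at most $M$, by Propositions~\ref{prop:toschedule} and~\ref{prop:sim}. Both lower bounds now follow from Lemma~\ref{lem:automata}, as \ExpSpace\ is closed under complement.
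\end{proof}

\section{Conclusions and future work}

Admissibility in $\RC$ is decidable, but it does not share the tractability of derivability. In our lower bound the cost comes from axiom $(\mathsf J)$ together with the unbounded supply of modalities. The axiom lets a conjunction postpone an obligation to the next modality, and a rule can force doubly exponentially many such postponements.

Several questions remain. Lemma~\ref{lem:unravel} splits a variable into many fresh ones, so our procedure does not cover rules with parameters. We have not determined the exact complexity for a fixed finite number of modalities, nor for the algebra of worms. It would also be useful to have an explicit basis of admissible rules, and to know how these rules act on the rewriting sequences of \cite{SFJ}. Since the conditions on certificates are local, they offer a starting point for both tasks.

\end{document}
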